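\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dt}{\Delta t}

\title{Minimax Policy Gradient and Off-Policy Evaluation\\ with Vanishing Time Steps in the Stochastic Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what can be learnt from $n$ episodes of a diffusion driven by a randomised policy with a small time step $\dt$. The variance of the usual policy gradient estimator grows like $1/\dt$. Munos removed this explosion for deterministic dynamics, without a model, and left the stochastic case open. We prove that there it cannot be removed. The dimension-free minimax risk is of order $\min(1,1/(n\dt))$, and REINFORCE attains its exact asymptotic constant. Off-policy evaluation, on the contrary, is far cheaper than the exponential cost of importance sampling. Accuracy $\varepsilon$ takes of the order of $\dt^{-K}$ episodes, for an integer $K\sim2\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ that we identify. We also give the optimal rates when the drift is approximately known. They are reached by correcting importance weights with a term resembling that of Kobeissi and Bach for temporal differences.
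\end{abstract}

\section{Introduction}

Let a diffusion be controlled on the time interval $[0,1]$ by a policy $\pi$ which draws a new action every $\dt=1/N$, with $N\geq2$. Its Euler--Maruyama form is
\begin{equation}
\label{eq:dyn}
X_{k+1}=X_k+\dt\,b(X_k,A_k)+\sqrt{\dt}\,\sigma(X_k)\xi_k,
\qquad A_k\sim\pi(\cdot|X_k),\qquad 0\leq k<N,
\end{equation}
where $X_k\in\RR^d$ and the $\xi_k$ are independent standard Gaussian vectors. Each episode ends with a reward $R$. A learner who knows $\pi$ observes the states, actions and rewards of $n$ independent episodes, and wants to predict the effect of a change of policy. The two basic quantities are
\begin{equation}
\label{eq:GJ}
G=\EE\Big[R\sum_{k<N}s_k\Big]
\qquad\text{and}\qquad
J=\EE\Big[R\prod_{k<N}(1+s_k)\Big],
\qquad\text{with } s_k=s(X_k,A_k).
\end{equation}
If $s=\partial_\theta\ln\pi_\theta$ for a parametrised family passing through $\pi$, then $G$ is the \emph{policy gradient}. If $s=\pi'/\pi-1$, then $J$ is the value of the policy $\pi'$, and estimating it is called \emph{off-policy evaluation}.

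Empirical means in \eqref{eq:GJ} give REINFORCE \cite{williams} and importance sampling. Their variances grow respectively linearly and exponentially in $1/\dt$. For $\sigma\equiv0$, Munos \cite{munos} showed that the first explosion is avoidable: he built a model-free estimator which converges to the gradient from a single trajectory as $\dt\to0$. His conclusion proposes stochastic dynamics as the next step. To our knowledge, it has remained unknown whether such an extension exists, and more generally how the difficulty of estimating $G$ and $J$ depends on $\dt$. We answer both questions, in the minimax sense and uniformly in the dimension.

\subsection{Definitions of the main objects}

\paragraph{The correction term.}
Kobeissi and Bach \cite{KB} met a variance of order $1/\dt$ in policy evaluation. They cancelled it by adding to the temporal difference a multiple of $(X_{k+1}-X_k-\dt\,b(X_k))\cdot\nabla_xv(X_k)$, where $v$ is the learnt value function. This is a centred term built from the part of the increment that the drift does not predict. We use a similar term for $s_k$. Given $\sigma$ and an approximate drift $\hat b$, set
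\begin{equation}
\label{eq:Z}
Z_k=\frac{\sum_a\pi(a|X_k)\,s(X_k,a)\,e^{-|\hat\xi_k^a|^2/2}}{\sum_a\pi(a|X_k)\,e^{-|\hat\xi_k^a|^2/2}}
\quad\text{with}\quad
\hat\xi^a_k=\frac{\sigma(X_k)^{-1}\big(X_{k+1}-X_k-\dt\,\hat b(X_k,a)\big)}{\sqrt{\dt}}.
\end{equation}
To first order, $Z_k$ is their correction with $\nabla_xv$ replaced by $(\sigma\sigma^\top)^{-1}\sum_a\pi s\hat b$. When no model is available we take $Z_k=0$.

\paragraph{The estimators.}
We split $s_k$ into $Z_k$ and $s_k-Z_k$, keep the first part to all orders, and expand in the second:
\begin{equation}
\label{eq:W}
W(\zeta)=\prod_{k<N}\big(1+Z_k+\zeta(s_k-Z_k)\big)=\sum_{j\geq0}W_j\zeta^j.
\end{equation}
Writing $\EE_n$ for the mean over the $n$ episodes, we define
\begin{equation}
\label{eq:est}
\widehat G=\EE_n\Big[R\sum_ks_k\Big],
\qquad
\widetilde G=\EE_n\Big[R\sum_kZ_k\Big],
\qquad
\widehat J_K=\EE_n\Big[R\sum_{j\leq K}W_j\Big].
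\end{equation}
The coefficients $W_0,\dots,W_K$ can be updated online, with $O(K+1)$ operations per step once $Z_k$ is computed. For $K\geq N$, $\widehat J_K$ is importance sampling.

\subsection{Motivations}

\paragraph{High-frequency control.}
Actor-critic methods are often expected to cure the variance explosion, since an exact critic does so. But the critic has to be learnt from the same data. A lower bound that holds for every estimator takes this cost into account.

\paragraph{The curse of horizon.}
In general Markov decision processes, off-policy evaluation needs exponentially many episodes in the number of steps \cite{JL}. A discretised diffusion has many steps, but each action moves the state much less than the noise does. One would like to know how much this alone helps, without smoothness or function approximation.

\paragraph{The value of a model.}
In \cite{KB}, knowing the drift improves the convergence rate, although a model-free method converges as well. For $G$ and $J$, we measure what a drift known up to an error $\eta$ is worth.

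\subsection{Main contributions}
\begin{itemize}
\item Munos's result has no stochastic counterpart. Already for three smooth one-dimensional systems with a known reward, every single-episode estimator with a small bias has a variance of order at least $1/\dt$ (Proposition~\ref{prop:munos}).
\item The minimax risk for $G$ is of order $\min(1,1/(n\dt))$ without a model, and $1/n+\min(\eta^2,1/(n\dt))$ with one (Theorem~\ref{thm:G}).
\item We bound the minimax risk for $J$ from both sides. The estimator $\widehat J_K$ is rate-optimal for every $\eta$ whenever $n$ is polynomial in $1/\dt$ (Theorem~\ref{thm:J}).
\item We compute the exact limit of the model-free risk for $J$. It is a staircase function of $\ln n/\ln(1/\dt)$, which determines the sample complexity (Theorem~\ref{thm:limit} and Corollary~\ref{cor:n}).
\end{itemize}

\section{Assumptions}
\label{sec:assumptions}

\paragraph{Assumptions on the problem.}
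All functions are measurable and the law of $X_0$ is arbitrary.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item \label{A1} The action set is finite and $\pi>0$. For all $x$, $\sum_a\pi(a|x)s(x,a)=0$ and $\sum_a\pi(a|x)s(x,a)^2\leq\lambda^2$, where $0<\lambda\leq1$. For the gradient we normalise to $\lambda=1$.
\item \label{A2} The matrix $\sigma(x)$ is invertible and $|\sigma(x)^{-1}(b(x,a)-b(x,a'))|\leq2$ for all $x,a,a'$. The reward lies in $[-1,1]$, and its law given the states and actions depends on the states only.
\end{enumerate}
Thus $\lambda^2$ bounds the Fisher information of the policy, or the $\chi^2$-divergence of $\pi'$ from $\pi$.

\paragraph{Assumptions on the learner.}
A \emph{model-free} learner knows $\pi$ and $s$. A \emph{model-based} learner has the following additional information.
\begin{enumerate}[label=\textbf{A\arabic*},start=3]
\item \label{A3} The learner knows $\sigma$ and a function $\hat b$ such that $|\sigma(x)^{-1}(b-\hat b)(x,a)|\leq\eta$ for all $x,a$, where $\eta\in[0,1]$.
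\end{enumerate}

\paragraph{Minimax risks.}
We denote by $\cR^G$ the infimum over model-free estimators of the largest mean squared error on $G$, over all problems satisfying \ref{A1} and \ref{A2} in all dimensions. Its model-based counterpart under \ref{A3} is $\cR^G_\eta$. The risks $\cR^J$ and $\cR^J_\eta$ are defined in the same way.

Unless stated otherwise, $c$ and $C$ are positive absolute constants which may change between occurrences, and $\asymp$ means equality up to such constants. We use $0^0=1$, and $\xi$ is a standard real Gaussian variable.

\section{Preliminary results}

Given the states, the actions are independent, because the joint density is a product over $k$. The part of $s_k$ that can influence the reward is therefore
\[
\ell_k=\EE[s_k\,|\,X_0,\dots,X_N]=\EE[s_k\,|\,X_k,X_{k+1}].
\]
The next proposition shows that this part is of order $\sqrt{\dt}$, and that subtracting $Z_k$ reduces it by a further factor $\eta$.

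\begin{proposition}
\label{prop:step}
Under \ref{A1} and \ref{A2}, we have $\EE[\ell_k|X_k]=0$ and
\begin{equation}
\label{eq:ell}
\EE[\ell_k^2|X_k]\leq C\lambda^2\dt,
\qquad
\EE[\ell_k^2|X_k]\leq\lambda^2\dt+C\dt^{3/2},
\qquad
\EE[\ell_k^4|X_k]\leq C\dt^2.
\end{equation}
If \ref{A3} also holds, then
\begin{equation}
\label{eq:err}
\EE[(\ell_k-Z_k)^2|X_k]\leq C\lambda^2\eta^2\dt,
\qquad
\big|\EE[Z_k|X_k]\big|\leq C\lambda\eta\dt.
\end{equation}
\end{proposition}

By \eqref{eq:ell}, the model-free choice $Z_k=0$ satisfies \eqref{eq:err} with $\eta=1$. This lets us treat both settings together.

We now turn to the setting of \cite{munos}, with one trajectory and a known smooth reward. With noise, one trajectory cannot determine the gradient. The natural goal is then a vanishing bias together with a bounded variance, and it is out of reach.

\begin{proposition}
\label{prop:munos}
Take $d=1$, $X_0=0$, $\sigma=1$, $R=X_N$, uniform actions in $\{-1,1\}$ and $s(x,a)=a$. Consider the three drifts
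\[
b(x,a)=a+1,\qquad b(x,a)=a-1,\qquad b(x,a)=a+\tanh x.
\]
There is $c>0$ such that the following holds for $N\geq8$. If a function of one episode estimates $G$ with a bias of at most $c$ for each of these drifts, then its variance is at least $c/\dt$ for one of them.
\end{proposition}

\section{Minimax results}

\subsection{The policy gradient}

Proposition~\ref{prop:munos} says nothing about methods that pool episodes, for instance to fit a critic or a model. The following theorem covers them.

\begin{theorem}
\label{thm:G}
For all $n\geq1$, $N\geq2$ and $\eta\in[0,1]$,
\[
\cR^G\asymp\min\Big(1,\frac1{n\dt}\Big),
\qquad\qquad
\cR^G_\eta\asymp\frac1n+\min\Big(\eta^2,\frac1{n\dt}\Big).
\]
These rates are attained by the better of $\widehat G$ and $\widetilde G$. Moreover, $n\dt\,\cR^G\to1$ when $\dt\to0$ and $n\dt\to\infty$, and $\widehat G$ attains this constant.
\end{theorem}

In particular, the rate $1/n$ holds uniformly in $\dt$ exactly when the drift is known up to $O(n^{-1/2})$.

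\subsection{Off-policy evaluation}

For $x\geq0$, define
\[
\Phi_\eta(x)=\sum_{j\geq0}\frac{x^j}{j!}\min\Big(\eta^{2j},\frac1{n\dt^j}\Big).
\]

\begin{theorem}
\label{thm:J}
For all $n\geq1$, $N\geq2$, $\lambda\in(0,1]$ and $\eta\in[0,1]$,
\[
c\,\Phi_1(\lambda^2/16)\leq\cR^J\leq C\,\Phi_1(C\lambda^2),
\qquad\qquad
\cR^J_\eta\leq C\,\Phi_\eta(C\lambda^2).
\]
The upper bounds are attained by $\widehat J_K$, where $K$ is the largest integer with $N^K\leq n\eta^{2K}$, and $\eta=1$ in the model-free case. If $n\leq\dt^{-p}$ for an integer $p\geq1$, then, with constants depending on $p$ only,
\begin{equation}
\label{eq:poly}
\cR^J_\eta\asymp\sum_{j=0}^p\lambda^{2j}\min\Big(\eta^{2j},\frac1{n\dt^j}\Big).
\end{equation}
\end{theorem}

Each order $j$ of the expansion \eqref{eq:W} is thus either neglected, at the price $\eta^{2j}$, or estimated from the actions, at the price $1/(n\dt^j)$. No other use of the data improves on this.

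\begin{remark}
\label{rk:hard}
The lower bounds of Theorems~\ref{thm:G} and~\ref{thm:J} hold on regular problems. These have two actions, $\sigma=I_d$, a known initial law on $[-1,1]^d$, a $1$-Lipschitz drift, and a terminal reward with a $1$-Lipschitz mean. Their dimension is at most $\lceil300(1+\ln n)\rceil$.
\end{remark}

\subsection{Identification of the limit}

For an integer $K\geq0$, let
\[
E_K(\lambda)=\min\Big\{\EE\big|e^{\lambda\xi-\lambda^2/2}-Q(\xi)\big|\;:\;Q\text{ is a polynomial of degree at most }K\Big\}.
\]

\begin{theorem}
\label{thm:limit}
Fix $\lambda$ and $K$, and let $\dt\to0$ and $n\to\infty$. If $n\dt^K\to\infty$, then $\limsup\cR^J\leq E_K(\lambda)^2$. If $n\dt^{K+1}\to0$, then $\liminf\cR^J\geq E_K(\lambda)^2$. Hence
\[
\cR^J\longrightarrow E_K(\lambda)^2
\qquad\text{when}\qquad
\dt^{-K}\ll n\ll\dt^{-K-1}.
\]
\end{theorem}

\begin{corollary}
\label{cor:n}
Let $K\geq1$ and $E_K(\lambda)<\varepsilon<E_{K-1}(\lambda)$. As $\dt\to0$, the least $n$ such that $\cR^J\leq\varepsilon^2$ is of order $\dt^{-K}$, with constants depending on $\varepsilon$ and $\lambda$. For fixed $\lambda$, this exponent satisfies
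\[
K\sim\frac{2\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\qquad\text{as }\varepsilon\to0.
\]
\end{corollary}

Every fixed accuracy therefore has a polynomial cost in $1/\dt$, but no single exponent works for all accuracies.

\section{Extensions and limitations}

\subsection{Extensions}

\paragraph{The exact dynamics.}
The model-free parts of Theorems~\ref{thm:G} and~\ref{thm:J} remain true if $X_{k+1}$ is obtained by running a well-posed SDE for a time $\dt$ with the action held fixed. Indeed, the upper bounds only use that $\ell_k$ is centred and satisfies the first inequality in \eqref{eq:ell}. Let $P_a$ be the transition law from $X_k$ under action $a$, and let $P=\sum_a\pi(a|X_k)P_a$. The Cauchy--Schwarz inequality, the convexity of $\chi^2$ and Girsanov's theorem give, in this order,
\[
\EE[\ell_k^2|X_k]\leq\lambda^2\sum_a\pi(a|X_k)\,\chi^2(P_a\|P)\leq\lambda^2\max_{a,a'}\chi^2(P_a\|P_{a'})\leq\lambda^2(e^{4\dt}-1).
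\]
The lower bounds are unchanged, because the proof of Lemma~\ref{lem:reduction} applies to both dynamics.

\paragraph{Planar problems.}
The dimension in Remark~\ref{rk:hard} only serves to place many well-separated points in a cube. Placing them on a line gives the same bounds for $d=2$, with an initial law spread over a segment whose length is polynomial in $n$.

\subsection{Limitations}

\paragraph{About the lower bounds.}
They need a state space that is too large to be explored. For smooth problems on a fixed compact space, the drift can eventually be learnt, and we do not determine the rate in that regime. The bounds also concern a fixed exploration policy. A learner who may perturb its parameters between episodes, or repeat actions, runs a different experiment.

The mean reward is unknown in our constructions, except in Proposition~\ref{prop:munos}. The exact constant of Theorem~\ref{thm:limit} is obtained without a uniform Lipschitz bound. Finally, for model-based evaluation we prove a matching lower bound only for polynomial $n$.

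\paragraph{About the noise.}
We do not treat a diffusion matrix that depends on the action. Our correction also uses $\sigma$, which the one in \cite{KB} does not.

Some noise in the controlled directions is necessary for Theorem~\ref{thm:J}. To see this, take $\sigma=0$, $X_0=0$, $b(x,a)=a$, uniform actions in $\{-1,1\}$ and $s=\lambda a$. The two rewards $\pm(X_N-\lambda/2)_+$ give values of $J$ at distance at least $\lambda$. Yet they differ on an observed episode with probability at most $e^{-\lambda^2N/8}$.

\section{Related works}

\paragraph{Policy gradients in continuous time.}
The closest works are \cite{munos} and \cite{KB}. With a known model, sensitivity estimators of bounded variance are given in \cite{YK,GM}. For $\eta=0$, $\widetilde G$ is a discrete version of the likelihood ratio estimator of \cite{YK}. The degeneracy of particular methods at small time steps is analysed in \cite{tallec,park,CGZ}, and continuous-time actor-critic methods are developed in \cite{JZ,CGZ}. Our lower bounds differ from these results in that they apply to all estimators.

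\paragraph{Off-policy evaluation.}
Polynomial dependence on the horizon is known when value functions and density ratios can be estimated accurately enough \cite{KU1,KU2}. We make no such assumption. For $Z=0$, the expansion \eqref{eq:W} is the Taylor expansion in the policy used in \cite{TVM}, and related estimators appear in the study of interference \cite{farias,CEY}. In particular, \cite{farias} exploits, in a stationary setting, that actions have a small effect on transitions. Conditioning weights on later states is studied in \cite{rowland,haru}. What we add is the interpolation \eqref{eq:W} between conditioned and plain weights, its analysis for vanishing time steps, and its optimality.

\paragraph{Lower bound techniques.}
Random labels on covariates that are never seen twice are used in \cite{RR} and, for contextual bandits, in \cite{WAD}. Minimax rates given a nuisance estimate of prescribed accuracy are studied in \cite{BKW}. The duality between moment matching and polynomial approximation is classical in functional estimation \cite{LNS}. So is the fact that a Brownian motion with a random drift $\pm1$ is a diffusion with drift $\tanh$; see \cite{RP} for the general theory.

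\section{Conclusion}

We have determined how the time step limits what a randomised policy reveals about its alternatives. Noise has two opposite effects. It makes the variance $1/\dt$ of model-free policy gradients unavoidable, which answers Munos's question negatively. It also lowers the cost of off-policy evaluation from exponential to $\dt^{-K}$. With an approximate drift, a correction in the spirit of Kobeissi and Bach gains a factor $\eta$ at each order, and this gain is optimal.

\appendix

\section{Insights and informal discussions}

This section is not used in the proofs. Suppose that episodes which end further to the right tend to earn more. Pushing to the right may then be useful. But an unknown feature of the episode might cause both the displacement and the reward, and then pushing is useless. Knowing the drift separates the two explanations, since it reveals which part of the displacement is pure noise.

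Without the drift, the only displacement known to be exogenous is the one caused by the random actions. These average out over an episode, leaving a displacement $S$ of order $\sqrt{\dt}$. The learner therefore sees the response to $S$ only near the origin, and needs about $\dt^{-j}$ episodes to find its $j$-th derivative there. The policy gradient is the first derivative. Off-policy evaluation extrapolates to $S=\lambda$, which is possible because Gaussian noise makes the response an entire function.

\section{Proof of the main results}

\subsection{Upper bounds in Theorems~\ref{thm:G} and~\ref{thm:J}}

We use \eqref{eq:err} throughout, with $\eta=1$ in the model-free case.

\paragraph{The gradient.}
The $s_k$ are martingale differences, so $\widehat G$ is unbiased with variance at most $N/n$. By \ref{A2}, $G=\EE[R\sum_k\ell_k]$. Splitting $\sum_k(\ell_k-Z_k)$ into its martingale and predictable parts, \eqref{eq:err} shows that its $L^2$ norm is at most $C\eta$. The $L^2$ norm of $\sum_k\ell_k$ is at most $C$. Hence $\widetilde G$ has bias at most $C\eta$ and variance at most $C/n$.

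\paragraph{The value.}
The actions are independent given the states and the reward, so
\[
\EE[W(\zeta)\,|\,X_0,\dots,X_N,R]=V(\zeta):=\prod_{k<N}\big(1+Z_k+\zeta(\ell_k-Z_k)\big)=\sum_{j\geq0}V_j\zeta^j.
\]
For complex $\zeta$, Proposition~\ref{prop:step} gives
\begin{align*}
\EE\big[|1+Z_k+\zeta(\ell_k-Z_k)|^2\,\big|\,X_k\big]
&=1+2(1-\operatorname{Re}\zeta)\,\EE[Z_k|X_k]+\EE\big[|Z_k+\zeta(\ell_k-Z_k)|^2\,\big|\,X_k\big]\\
&\leq1+C\dt\,(1+\lambda^2\eta^2|\zeta|^2).
\end{align*}
Since $\EE[(s_k-Z_k)^2|X_k]\leq C\lambda^2$, the same computation with $s_k$ in place of $\ell_k$ gives the bound $1+C\dt(1+\lambda^2N|\zeta|^2)$. Successive conditioning then yields
\[
\EE|V(\zeta)|^2\leq e^{C(1+\lambda^2\eta^2|\zeta|^2)},
\qquad
\EE|W(\zeta)|^2\leq e^{C(1+\lambda^2N|\zeta|^2)}.
\]
By Parseval's identity on the circle $|\zeta|=\rho$, we get $\EE[W_j^2]\leq\rho^{-2j}e^{C(1+\lambda^2N\rho^2)}$, and similarly for $V_j$. Optimising over $\rho$ and using $j!\leq j^j$,
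\begin{equation}
\label{eq:coef}
\EE[V_j^2]\leq C\frac{(C\lambda^2\eta^2)^j}{j!},
\qquad
\EE[W_j^2]\leq C\frac{(C\lambda^2N)^j}{j!}.
\end{equation}
Now $J=\EE[RW(1)]=\sum_j\EE[RV_j]$, while $\EE[\widehat J_K]=\sum_{j\leq K}\EE[RV_j]$. Using $|R|\leq1$ and $(\sum_jx_j)^2\leq\sum_j2^{j+1}x_j^2$, we obtain
\[
\EE\big[(\widehat J_K-J)^2\big]\leq\frac1n\sum_{j\leq K}2^{j+1}\EE[W_j^2]+\sum_{j>K}2^{j+1}\EE[V_j^2].
\]
With the stated choice of $K$, we have $j\leq K$ exactly when $N^j/n\leq\eta^{2j}$. The right-hand side is therefore at most $C\Phi_\eta(C\lambda^2)$.

If $n\leq N^p$, the last term in \eqref{eq:poly} equals $(\lambda\eta)^{2p}$. Up to a constant, it dominates the sum of the terms of $\Phi_\eta(C\lambda^2)$ with $j>p$. This gives the upper bound in \eqref{eq:poly}. \qed

\subsection{A model with a hidden label}

All the minimax lower bounds come from one auxiliary model. The actions are independent and uniform in $\{-1,1\}$, and we set $S=\dt\sum_kA_k\in[-1,1]$. We take $s=a$ for the gradient and $s=\lambda a$ for the value. In the second case the target policy draws independent actions with mean $\lambda$, and $\EE'$ denotes the corresponding expectation.

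Each episode has its own unobserved label $U$, whose known law is either uniform on $[-1,1]$ or standard Gaussian. Fix $\eta\geq0$ and a known function $r$ with $|r|\leq1$. We observe the actions, the sequence
\[
Y_0=0,\qquad Y_{k+1}=Y_k+\dt\,(A_k+\eta U)+\sqrt{\dt}\,\xi_k,
\]
and a reward $R\in\{-1,1\}$ with conditional mean $\tau\,r(U,Y_N)$. The only unknown parameter is $\tau\in[-1,1]$. Define
\[
M=\EE[r(U,Y_N)\,|\,A,Y],
\qquad
q(S)=\EE[r(U,Y_N)\,|\,A],
\]
where $A$ and $Y$ are the whole sequences. The quantity to estimate is $\tau D$, with
\[
D=D^G:=N\,\EE[Sq(S)]\qquad\text{or}\qquad D=D^J:=\EE'[q(S)].
\]
The next lemma, proved in Section~\ref{sec:reduction}, shows that fully observed problems of the form \eqref{eq:dyn} are essentially as hard.

\begin{lemma}
\label{lem:reduction}
Let $d=\lceil300(1+\ln n)\rceil$ and write $x=(y,z)\in\RR\times\RR^{d-1}$. Consider the problems with $\sigma=I_d$, drift $(a+\eta u(z),0,\dots,0)$ and mean terminal reward $\tau\,r(u(z),y)$. Here $u$ ranges over the $1$-Lipschitz functions, with $|u|\leq1$ if $U$ is uniform. There is an initial law on $[-1,1]^d$ for which their minimax risk is at least $B-n^{-2}$, where $B$ is the Bayes risk in the hidden-label model for any prior on $\tau$.
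\end{lemma}

These problems satisfy \ref{A1} and \ref{A2}. If $U$ is uniform and $\eta\leq1$, they also satisfy \ref{A3} with $\hat b(x,a)=(a,0,\dots,0)$.

\paragraph{A two-point bound.}
The law of $(A,Y)$ does not depend on $\tau$, and given $(A,Y)$ the reward has mean $\tau M$. The Kullback--Leibler divergence of one episode with parameter $\tau$ from one with parameter $0$ is thus at most $\tau^2\EE[M^2]$. By Pinsker's inequality, the laws $P_\pm$ of the data under $\pm\tau_0$ are within $\tau_0\sqrt{2n\EE[M^2]}$ in total variation. For the uniform prior on $\pm\tau_0$, this gives
\begin{equation}
\label{eq:two}
B\geq\tau_0^2D^2\int\min(dP_+,dP_-)\geq\tau_0^2D^2\Big(1-\tau_0\sqrt{2n\EE[M^2]}\Big).
\end{equation}

If $\eta=0$ and $r$ does not depend on $U$, the hidden-label model is itself an admissible problem, with $\hat b=b$. For $r=1$ we have $D^J=1$. For $r=\sin y$ we have $q(S)=e^{-1/2}\sin S$, so $D^G\geq1/2$ because $N\EE[S^2]=1$. Taking $\tau_0^2=1/(8n)$ in \eqref{eq:two} shows that all four minimax risks are at least $c/n$. The term $n^{-2}$ in Lemma~\ref{lem:reduction} can therefore be absorbed, and the minimax risk is at least $cB$.

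\begin{lemma}
\label{lem:order}
Let $j\geq1$ and $\alpha>0$. Assume that $|M|\leq3\alpha|S|^j$ and $q(S)=\alpha S^jg(S)$, where $g$ is even and $g\geq1/2$. Then, for a suitable prior,
\[
B\geq c\,\lambda^{2j}\min\Big(\alpha^2,\frac{N^j}{2^jj!\,n}\Big)\quad\text{for the value},
\]
and, if $j=1$, $B\geq c\min(\alpha^2,N/n)$ for the gradient.
\end{lemma}

\begin{proof}
Under $\EE'$, a product of $j$ actions has expectation $\lambda^i$ for some $i\leq j$, so $\EE'[S^j]\geq\lambda^j$. Moreover, each positive value of $S$ is at least as likely as its opposite. Grouping opposite values gives $\EE'[S^jg(S)]\geq\frac12\EE'[S^j]$ for both parities of $j$. Hence $D^J\geq\alpha\lambda^j/2$. If $j=1$, we also have $D^G\geq\alpha N\EE[S^2]/2=\alpha/2$.

Comparison with Gaussian moments gives $\EE[S^{2j}]\leq(2j-1)!!\,N^{-j}$, so $\EE[M^2]\leq v:=9\alpha^22^jj!\,N^{-j}$. We conclude by taking $\tau_0^2=\min(1,1/(8nv))$ in \eqref{eq:two}.
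\end{proof}

\subsection{Lower bounds in Theorems~\ref{thm:G} and~\ref{thm:J}}

As a function of the label $u$, the likelihood of $(A,Y)$ is proportional to
\begin{equation}
\label{eq:lik}
\exp\big(\eta u(Y_N-S)-\eta^2u^2/2\big).
\end{equation}

\emph{First step: a bounded error on the drift.}
Let $U$ be uniform, $0<\eta\leq1$ and $j\geq1$. Let $P_j$ be the Legendre polynomial, which satisfies $|P_j|\leq1$ and $|P_j'|\leq j(j+1)/2$ on $[-1,1]$. With $c_j=1/(13(j+1)^2)$, set
\[
r(u,y)=c_jP_j(-u)\exp\big(-\eta uy+\eta^2u^2/2-y^2/2\big).
\]
On $[-1,1]\times\RR$, the exponential is at most $e$, and its two partial derivatives are at most $(1+|y|)e^{|y|+(1-y^2)/2}\leq6.5$ in absolute value. So $r$ is bounded by $1$ and $1$-Lipschitz.

Rodrigues' formula and $j$ integrations by parts give
\[
F_j(x):=\EE\big[P_j(U)e^{xU}\big]=\frac{x^j}{2^{j+1}j!}\int_{-1}^1(1-u^2)^je^{xu}\,du=\frac{x^jg_j(x)}{(2j+1)!!},
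\]
where $g_j$ is even and $1\leq g_j(x)\leq\cosh x$. By \eqref{eq:lik} and the symmetry of $U$,
\[
M=\frac{c_je^{-Y_N^2/2}F_j(\eta S)}{\frac12\int_{-1}^1e^{\eta u(Y_N-S)-\eta^2u^2/2}\,du},
\qquad
q(S)=\frac{c_j}{\sqrt2}\,e^{-S^2/4}F_j(\eta S).
\]
The denominator of $M$ is at least $e^{-1/2}$. Lemma~\ref{lem:order} therefore applies with
\[
\alpha=\frac{c_j\eta^j}{(2j+1)!!}\geq\frac{\eta^j}{13\cdot12^j\,j!}.
\]
We obtain
\[
\cR^J_\eta\geq c\,\frac{(\lambda/12)^{2j}}{(j!)^2}\min\Big(\eta^{2j},\frac{N^j}n\Big),
\qquad
\cR^G_\eta\geq c\min\Big(\eta^2,\frac Nn\Big).
\]
With the bound $c/n$, this proves \eqref{eq:poly} and the rate of $\cR^G_\eta$. The case $\eta=1$ gives the rate of $\cR^G$.

\emph{Second step: model-free evaluation.}
Let $U$ be Gaussian, $\eta>0$ and $\kappa=\eta/\sqrt{1+\eta^2}$. By \eqref{eq:lik}, given $(A,Y)$, the variable $\kappa Y_N-\sqrt{1+\eta^2}\,U$ has law $\cN(\kappa S,1)$. So for any function $w$ with $|w|\leq1$,
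\begin{equation}
\label{eq:gauss}
r(u,y)=w\big(\kappa y-\sqrt{1+\eta^2}\,u\big)
\quad\Longrightarrow\quad
M=q(S)=F(\kappa S),\quad\text{where }F(x)=\EE[w(x+\xi)].
\end{equation}
Consider the Hermite functions $h_j(x)=(2^jj!)^{-1/2}e^{x^2/2}(-\frac{d}{dx})^je^{-x^2}$. They satisfy $|h_j|\leq1$ by \cite{indritz}. The identity $h_j'=\sqrt{j/2}\,h_{j-1}-\sqrt{(j+1)/2}\,h_{j+1}$ then gives $|h_j'|\leq\sqrt{2(j+1)}$. Integrating by parts $j$ times,
\begin{equation}
\label{eq:herm}
\EE[h_j(x+\xi)]=\frac{x^je^{-x^2/4}}{\sqrt{2^{j+1}j!}}.
\end{equation}
Take $\eta=1$ and $w=h_j/\sqrt{5(j+1)}$. Then $r$ is $1$-Lipschitz and
\begin{equation}
\label{eq:M}
M=q(S)=\alpha S^je^{-S^2/8},
\qquad
\alpha^2=\frac{4^{-j}}{10\,(j+1)!}\geq\frac{8^{-j}}{10\,j!}.
\end{equation}
Lemma~\ref{lem:order} yields $\cR^J\geq c\,(\lambda^2/8)^j\min(1,N^j/n)/j!$ for $j\geq1$, and we already know this for $j=0$. Averaging these bounds with weights $2^{-j-1}$ gives $\cR^J\geq c\,\Phi_1(\lambda^2/16)$.

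\emph{Third step: the exact constant for the gradient.}
Use \eqref{eq:M} with $j=1$, so that $\alpha^2=1/80$. Since $\EE[S^2]=\dt$ and $\EE[S^4]\leq3\dt^2$, we have $D^G\geq\alpha(1-\dt)$. The Fisher information of one episode about $\tau$ is
\[
I(\tau)=\EE\Big[\frac{M^2}{1-\tau^2M^2}\Big]\leq\alpha^2\dt\,(1+\dt).
\]
Fix a smooth prior density that vanishes at $\pm1$ and has finite Fisher information $I_0$. The van Trees inequality \cite{GL} states that the Bayes risk for $\tau$ is at least $1/(n\sup I+I_0)$. By Lemma~\ref{lem:reduction},
\[
\cR^G\geq\frac{\alpha^2(1-\dt)^2}{n\alpha^2\dt(1+\dt)+I_0}-\frac1{n^2}=\frac{1+o(1)}{n\dt}
\]
when $\dt\to0$ and $n\dt\to\infty$. This matches the bound $1/(n\dt)$ for $\widehat G$. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

\emph{First step: the upper bound.}
Let $H_j$ be the Hermite polynomials defined by $e^{tx-t^2/2}=\sum_jt^jH_j(x)/j!$. Write an optimal polynomial in the definition of $E_K(\lambda)$ as $Q=\sum_{j\leq K}\beta_j\lambda^jH_j/j!$. We use the estimator $\EE_n[R\sum_{j\leq K}\beta_jW_j]$ with $Z=0$. By \eqref{eq:coef}, its variance is $O(N^K/n)$, which tends to zero.

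For an entire function $f(\zeta)=\sum_jf_j\zeta^j$, put $T(f)=f(1)-\sum_{j\leq K}\beta_jf_j$. This linear functional is continuous for the supremum norm on the unit disc. The process $T_k=T\big(\prod_{i<k}(1+\zeta\ell_i)\big)$ is a martingale, and the bias of the estimator is at most $\EE|T_N|$. It remains to show that $\limsup\EE|T_N|\leq E_K(\lambda)$ along any sequence of problems with $N\to\infty$.

By \eqref{eq:ell}, $v_k:=\EE[\ell_k^2|X_k]\leq\bar v:=\lambda^2\dt+C\dt^{3/2}$. Extend the sequence by setting $\ell_{N+k}=\epsilon_k\sqrt{\bar v-v_k}$ for $0\leq k<N$, where the $\epsilon_k$ are independent uniform signs. Then $(T_k)_{k\leq2N}$ is still a martingale, so $\EE|T_N|\leq\EE|T_{2N}|$.

The conditional variances of the $2N$ martingale differences add up to $N\bar v\to\lambda^2$, and $\sum_k\EE[\ell_k^4]\to0$. Under these two conditions, the martingale central limit theorem \cite[Corollary 3.1]{HH} gives $\sum_k\ell_k\to\lambda\xi$ in law. They also give $\sum_k\ell_k^2\to\lambda^2$ and $\max_k|\ell_k|\to0$ in probability. When $\max_k|\ell_k|\leq1/2$ we have, uniformly for $|\zeta|\leq1$,
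\[
\prod_{k<2N}(1+\zeta\ell_k)=\exp\Big(\zeta\sum_k\ell_k-\frac{\zeta^2}2\sum_k\ell_k^2+O\Big(\sum_k|\ell_k|^3\Big)\Big).
\]
Hence $T_{2N}$ converges in law to $T(e^{\zeta\lambda\xi-\zeta^2\lambda^2/2})=e^{\lambda\xi-\lambda^2/2}-Q(\xi)$.

On the unit circle, the product has second moment at most $e^{2N\bar v}$. By Cauchy's formula, $T_{2N}$ is thus bounded in $L^2$. It follows that $\EE|T_{2N}|\to E_K(\lambda)$.

\emph{Second step: the lower bound.}
The Hahn--Banach theorem in $L^1$ of the Gaussian measure provides $w$ with $|w|\leq1$, orthogonal to the polynomials of degree at most $K$, such that $\EE[w(\xi)e^{\lambda\xi-\lambda^2/2}]=E_K(\lambda)$. The function $F(x)=\EE[w(x+\xi)]$ then satisfies $F(\lambda)=E_K(\lambda)$. Its derivatives $F^{(j)}(x)=\EE[w(x+\xi)H_j(\xi)]$ are bounded by $\sqrt{j!}$ and vanish at $0$ for $j\leq K$. Therefore $|F(x)|\leq|x|^{K+1}$.

Use \eqref{eq:gauss} with this $w$ and a fixed $\eta>0$. Then $n\EE[M^2]=O(n\dt^{K+1})\to0$. By the law of large numbers, $D^J=\EE'[F(\kappa S)]\to F(\kappa\lambda)$. Inequality \eqref{eq:two} with $\tau_0=1$ and Lemma~\ref{lem:reduction} give $\liminf\cR^J\geq F(\kappa\lambda)^2$. Assumption \ref{A2} puts no bound on $\eta$, so we may let $\eta\to\infty$, that is, $\kappa\to1$. \qed

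\subsection{Proof of Corollary~\ref{cor:n}}

Let $n^*$ be the least $n$ with $\cR^J\leq\varepsilon^2$. If $n^*\dt^K\to\infty$ along a sequence of time steps tending to zero, Theorem~\ref{thm:limit} shows that $n^*-1$ episodes eventually suffice, which is absurd. If $n^*\dt^K\to0$, we apply the theorem with $K-1$ and $n=n^*+\lceil\sqrt N\rceil$. The risk is then eventually larger than $\varepsilon^2$, which is impossible since it is nonincreasing in $n$.

For the exponent, we bound $E_K(\lambda)$ from below by testing against $h_{K+1}$ and using \eqref{eq:herm}. This function is bounded by $1$ and is orthogonal to the polynomials of degree at most $K$ under the Gaussian measure. We bound $E_K(\lambda)$ from above by truncating the Hermite expansion. This gives
\[
\frac{\lambda^{2K+2}e^{-\lambda^2/2}}{2^{K+2}(K+1)!}\leq E_K(\lambda)^2\leq\sum_{j>K}\frac{\lambda^{2j}}{j!}\leq\frac{e\,\lambda^{2K+2}}{(K+1)!}.
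\]
So $\ln(1/E_K(\lambda))\sim\frac12K\ln K$, and the claim follows by inversion. \qed

\section{Technical results}

\subsection{Proof of Proposition~\ref{prop:step}}

Condition on $X_k=x$, and abbreviate $\pi_a=\pi(a|x)$, $s_a=s(x,a)$ and $h=\sqrt{\dt}$. The variable $\ell_k$ is centred because $s_k$ is. Fix an action $a_0$ and set
\[
\mu_a=\sigma^{-1}\big(b(x,a)-b(x,a_0)\big),
\quad
\delta_a=\sigma^{-1}(\hat b-b)(x,a),
\quad
y=h^{-1}\sigma^{-1}\big(X_{k+1}-x-\dt\,b(x,a_0)\big),
\]
with $\delta_a=0$ if there is no model. For $t\in[0,1]$, let $\mu_a^t=\mu_a+t\delta_a$, so that $|\mu_a^t|\leq3$. Define
\[
L_a^t=e^{h\mu_a^t\cdot y-h^2|\mu_a^t|^2/2},
\qquad
L^t=\sum_a\pi_aL_a^t,
\qquad
\ell^t=\frac1{L^t}\sum_a\pi_as_aL_a^t.
\]
The vector $y$ has density $L^0$ with respect to the standard Gaussian measure $\gamma$. Bayes' formula gives $\ell_k=\ell^0$, and \eqref{eq:Z} reads $Z_k=\ell^1$. Below, $\|\cdot\|_p$ is the norm of $L^p(\gamma)$, for $1\leq p<\infty$.

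\emph{First step: proving \eqref{eq:ell}.}
Each $L_a^t$ depends on a single linear form of $y$. So, with constants independent of $d$,
\[
\|L_a^t\|_p+\|1/L_a^t\|_p\leq C_p,
\qquad
\|L_a^t-1-h\mu_a^t\cdot y\|_p\leq C_ph^2.
\]
By convexity, $\|1/L^t\|_p\leq C_p$ and $\|L^t-1\|_p\leq C_ph$. Let $m^t=\sum_a\pi_as_a\mu_a^t$. Since $\sum_a\pi_as_a=0$ and $\sum_a\pi_a|s_a|\leq\lambda$, the inequalities of Minkowski and H\"older give
\[
\|\ell^t-h\,m^t\cdot y\|_p\leq C_p\lambda h^2,
\qquad
\|\ell^t\|_p\leq C_p\lambda h.
\]
This proves the first and third bounds in \eqref{eq:ell}, and also that $\int(\ell^0)^2L^0\,d\gamma\leq h^2|m^0|^2+Ch^3$.

For a unit vector $e$, $m^0\cdot e$ is the covariance of $s_a$ and $\mu_a\cdot e$ under $\pi$. By \ref{A2}, the second variable ranges in an interval of length at most $2$, so its variance is at most $1$. Hence $|m^0|\leq\lambda$, which proves the second bound.

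\emph{Second step: proving \eqref{eq:err}.}
We have $\partial_tL_a^t=h\,\delta_a\cdot(y-h\mu_a^t)L_a^t$, so $\|\partial_tL_a^t\|_p\leq C_p\eta h$. Therefore
\[
\partial_t\ell^t=\frac1{L^t}\Big(\sum_a\pi_as_a\,\partial_tL_a^t-\ell^t\,\partial_tL^t\Big)
\qquad\text{satisfies}\qquad
\|\partial_t\ell^t\|_p\leq C_p\lambda\eta h.
\]
Integrating over $t$ gives $\int(\ell^1-\ell^0)^2L^0\,d\gamma\leq\|\ell^1-\ell^0\|_4^2\,\|L^0\|_2\leq C\lambda^2\eta^2h^2$. Finally $\int\ell^1L^1\,d\gamma=\sum_a\pi_as_a=0$, so
\[
\big|\EE[Z_k|X_k]\big|=\Big|\int\ell^1(L^0-L^1)\,d\gamma\Big|\leq\|\ell^1\|_2\,\|L^0-L^1\|_2\leq C\lambda\eta h^2.
\]
\qed

\subsection{Proof of Proposition~\ref{prop:munos}}

\emph{First step: the gradients differ.}
We have $G=\sum_k\EE[A_kX_N]$, which equals $1$ for the first two drifts. For the third, realise the noises as increments of a Brownian motion $(\beta_t)_{t\leq1}$. Whatever the actions, $|X_k|\leq\Lambda:=2+\sup_t|\beta_t|$.

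Changing $A_k$ from $-1$ to $1$ increases $X_{k+1}$ by $2\dt$. Each later step multiplies this difference by at least $1+\dt\cosh^{-2}\Lambda$. With $c_0=\frac14\EE[\cosh^{-2}\Lambda]>0$, we get
\[
G\geq\sum_{k<N}\dt\,\big(1+4c_0(N-1-k)\dt\big)\geq1+c_0.
\]

\emph{Second step: the laws are close.}
Let $P$ be the even mixture of the laws of an episode under the first two drifts, and $P'$ the law under the third. Put $S_k=\dt\sum_{i<k}A_i$ and $h=\sqrt{\dt}$. Under $P$, the hidden sign has posterior mean $\tanh(X_k-S_k)$.

Given the past and $A_k$, consider the normalised increment $(X_{k+1}-X_k-\dt A_k)/h$. Under $P'$ its law is $\cN(h\tanh X_k,1)$. Under $P$ it has the law of $h\tanh(X_k-S_k)+\omega+\xi$, where $\omega$ is centred and independent of $\xi$, with $|\omega|\leq2h$ and $\EE[\omega^2]\leq h^2$.

Let $\omega'$ be an independent copy of $\omega$. Since $|\omega\omega'|\leq1$,
\[
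\mathrm{KL}(\omega+\xi\,\|\,\xi)\leq\chi^2(\omega+\xi\,\|\,\xi)=\EE[e^{\omega\omega'}]-1\leq\EE[(\omega\omega')^2]\leq\dt^2.
\]
The difference between the two means adds at most $\dt\,S_k^2/2$ to this divergence, and $\EE[S_k^2]\leq\dt$. By the chain rule, $\mathrm{KL}(P\|P')\leq\frac32\dt$.

\emph{Third step: conclusion.}
Consider an estimator with bias at most $c_0/4$ and variance at most $v$ for the three drifts. Its means under $P$ and $P'$ differ by some $\delta\geq c_0/2$, and its variance under $P$ is at most $v+\delta^2/4$. Let $f$ be the estimator minus its mean under $P$. The Cauchy--Schwarz inequality gives
\[
\delta^2\leq\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\cdot2\big(\EE_P[f^2]+\EE_{P'}[f^2]\big)\leq3\dt\Big(2v+\frac54\delta^2\Big),
\]
because the integral is at most $\mathrm{KL}(P\|P')$. For $\dt\leq1/8$, this implies $v\geq\delta^2/(12\dt)\geq c_0^2/(48\dt)$. \qed

\subsection{Proof of Lemma~\ref{lem:reduction}}
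\label{sec:reduction}

\emph{First step: a random problem.}
Let $m=256n^4$ and $L=\sqrt{d-1}$. By Hoeffding's inequality, a Hamming ball of radius $(d-1)/4$ covers at most a fraction $e^{-(d-1)/8}\leq1/m$ of $\{-1,1\}^{d-1}$. A greedy choice therefore gives vertices $z^1,\dots,z^m$ at mutual Euclidean distances at least $L$. The initial state is $(0,z^i)$, with $i$ uniform in $\{1,\dots,m\}$.

Draw $\tau$ from the prior, and draw independent copies $U_1,\dots,U_m$ of $U$. On the open Voronoi cell of $z^i$, let $u(z)$ be the projection of $U_i$ onto $[-\rho(z),\rho(z)]$, where $\rho(z)$ is the distance to the complement of the cell. Elsewhere, let $u=0$. This function is $1$-Lipschitz on each cell and vanishes on the boundaries of the cells, so it is $1$-Lipschitz.

The component $z$ of the state is an uncontrolled Brownian motion started at $z^i$. Call an episode \emph{good} if $|U_i|\leq L/4$ and this motion stays at distance at least $L/4$ from the complement of its cell during $[0,1]$. On a good episode, $u(z)=U_i$ at all times.

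Each of the $m-1$ bisecting hyperplanes is initially at distance at least $L/2$. The Gaussian tail bound and the maximal inequality for Brownian motion therefore bound the probability of a bad episode by
\[
p:=m\,e^{-L^2/32}\leq\frac1{24n^3}.
\]

\emph{Second step: comparing the data.}
Couple the $n$ episodes with $n$ hidden-label episodes that have the same actions and noises. An episode started at $z^i$ receives the label $U_i$ if $i$ has not occurred before, and a fresh label otherwise. These labels are independent, and independent of the paths of $z$.

Attach the paths of $z$ to the hidden-label data, where they carry no information. The two data sets can then be made equal whenever the starting points are distinct and all episodes are good. This fails with probability at most $n^2/(2m)+np$.

\emph{Third step: comparing the targets.}
Given $\tau$, the labels and the path of $z$, the final value of $y$ is $S$ plus a constant plus a standard Gaussian variable. The mean reward is thus a function $\bar q(S)$ with $|\bar q|\leq1$, and $|\bar q'|\leq1$ by Gaussian smoothing. Let $\Psi$ be $N\EE[S\bar q(S)]$ for the gradient, or $\EE'[\bar q(S)]$ for the value, the expectation being over $S$ only. In both cases $|\Psi|\leq1$.

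The target $\psi$ of the random problem is the average of $\Psi$ over the path of $z$. On a good episode, $\Psi=\Psi_0(U_i)$, where $\Psi_0$ is the same quantity in the hidden-label model and has mean $\tau D$ given $\tau$. Comparing $\psi$ with $\frac1m\sum_i\Psi_0(U_i)$ gives
\[
\EE|\psi-\tau D|\leq2p+m^{-1/2}.
\]

All targets lie in $[-1,1]$, so we may assume that the estimator does too. Its average squared error over the random problem is then at least
\[
B-4\Big(\frac{n^2}{2m}+np\Big)-4\big(2p+m^{-1/2}\big)\geq B-\frac1{n^2}.
\]
Its largest error over the problems of the statement is at least this average. \qed

\end{document}
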